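# Partially Observed Strategic LQG Systems: A Passivity Criterion for Truthful Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Vickrey-Clarke-Groves (VCG) mechanisms can fail when agents hold separate measurements of a shared system, as do power producers exposed to the same weather. We determine which linear control laws can be made truthful by some payment rule in such a Linear-Quadratic-Gaussian (LQG) system. Throughout, the parameters are known, agents are risk neutral, payments are unrestricted in sign and size, and truth-telling must be a best response to truth-telling.

The answer is passivity. Over a finite horizon, we associate with each agent a matrix built from the innovations that no other sensor can check. The gain from lying can be made arbitrarily small if and only if these matrices are symmetric and positive semidefinite. It can be made zero if and only if a range condition also holds. For a stable time-invariant plant with a steady-state filter, discounting, and agents who may see all measurements, the first criterion becomes a symmetry condition together with positive realness of an explicit transfer function. When positive realness is strict, recursive payments make truth-telling the unique best response.

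In this time-invariant setting, with welfare strictly concave in the controls, we also find the best welfare attainable by any mechanism, in the limit of patient agents and vanishing gains from lying. It is the value of the LQG problem under the same constraints, which reduces to a finite-dimensional convex program. In a two-agent example, half of the benefit of coordination is unavoidably lost.

## I. Introduction

A controller that relies on measurements supplied by self-interested agents must give them a reason to report honestly. An Independent System Operator (ISO), for example, dispatches generators and loads on the basis of their bids, and every bidder cares about the resulting dispatch. The ISO can attach payments to the bids. The basic question is which control laws such payments can support.

Ma and Kumar [1], [2] studied this question for LQG agents and proposed layered VCG payments for the socially optimal law. In their model, each agent observes its own state, and the agents' disturbances are independent. They remark that the approach extends to partial observations. In a power system, however, disturbances are shared and dynamics are coupled. A measurement at one wind farm carries information about the utility of another. An agent can then distort the ISO's estimate of the other agents' utilities, and the VCG argument breaks down.

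We consider an arbitrary LQG plant whose sensors are divided among the agents. The difficulty comes from an agent's *private innovations*, the parts of its new information that are independent of every other sensor at every time. The agent can pass them through a causal all-pass filter without changing the distribution of anything the ISO sees. No payment rule can penalize such a lie. We show that these lies are unprofitable exactly when a certain linear system is reciprocal and passive, and that payments can then deal with all other lies up to an arbitrarily small error.

Theorem 1 characterizes exact implementability of a linear law over a finite horizon, and Theorem 2 characterizes implementability up to arbitrarily small error. Both allow time-varying dynamics, nonlinear payments, and nonlinear multi-step lies. The other two theorems concern a stable time-invariant plant with a steady-state filter, where agents may see all measurements. Theorem 3 gives a frequency-domain test and explicit payments. Theorem 4 identifies the optimal mechanism for concave welfare, among all nonlinear and randomized ones, as the discount factor tends to one and the permitted gain from lying tends to zero. As in [1], the ISO knows the system parameters.

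Section II reviews earlier work. Section III treats the finite-horizon problem, and Section IV the time-invariant problem. The optimal mechanism is derived in Section V, and Section VI lists the remaining questions.

## II. Related Works

Bergemann and Välimäki [3] and Athey and Segal [4] construct efficient dynamic mechanisms under private values. In static problems, Rochet [5] characterizes implementability by cyclic monotonicity, which for a linear rule says that a matrix is symmetric and positive semidefinite. Jehiel and Moldovanu [6] show that the symmetry requirement obstructs efficiency under interdependent values. Crémer and McLean [7] exploit correlation through side bets, and Miller et al. [8] use scoring rules with continuous types. Our payments use both devices.

Pavan, Segal and Toikka [9] characterize dynamic incentive compatibility in Markov environments with scalar types, and Tian [10] extends their approach to endogenous information. Like Eső and Szentes [11], we express information in terms of independent shocks. Liu [12] and Noda [13] obtain sufficient conditions for dynamic implementation from correlation across time. The closest general principle is due to Rahman [14], who characterizes implementability through the unprofitability of undetectable deviations. That principle quantifies over strategies. Our criteria are computed from the system matrices.

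In static Gaussian models, Bonatti, Dahleh and Horel [15] characterize implementable Gaussian recommendation mechanisms with independent scalar types. Miyashita and Ui [16] reduce information design to semidefinite programming by passing to second moments, an idea that we use in Section V. Lies that preserve the distribution of the innovations appear as attacks on Kalman filters in Guo et al. [17]. Passivity and its matrix-inequality form are classical [18], [19]. The basis in Lemma 2 adapts the minimal-span basis of coding theory [20].

We know of no earlier result that characterizes dynamic implementability by passivity.

## III. The Finite-Horizon Problem

Consider $N$ agents and the plant
$$x(t+1)=A_tx(t)+B_tu(t)+w(t),\qquad y(t)=C_tx(t)+v(t),$$
where $0\le t<T$, $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^m$. The vectors $x(0)$, $w(t)$, $v(t)$ are independent, centered and Gaussian. Their components may be correlated. The measurement is divided as $y=(y_0,y_1,\dots,y_N)$, where agent $i$ reads $y_i$ and the ISO reads $y_0$. Any of these may be empty. Linear constraints, such as balance of generation and consumption, are absorbed in the parametrization of $u(t)$. The one-step utility of agent $i$ is a quadratic form $F_{i,t}(x(t),u(t))$.

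At time $t$, each agent bids a value $\hat y_i(t)$, and the ISO then chooses $u(t)$. At the end, agent $i$ pays $p_i$. A *mechanism* specifies the controls and payments as measurable functions of the available bids, $y_0$, and possibly an independent random seed. We require $\mathbb E|u|^2<\infty$ and $\mathbb E|p_i|^r<\infty$ for some $r>1$ under truthful bidding.

When it bids at time $t$, agent $i$ has seen a specified set of components of $y(0),\dots,y(t)$ and $u(0),\dots,u(t-1)$. This set includes its own measurements and grows with $t$. The agent observes nothing else, not even its realized utility. We call the information pattern *transparent* if every agent sees all these components.

**Definition 1.** A mechanism is *$\varepsilon$-incentive compatible* ($\varepsilon$-IC) if no agent can raise its expected utility net of payments by more than $\varepsilon$ when the others are truthful. The agent may use any randomized, history-dependent strategy under which bids and controls are square integrable and its payment is integrable. A control law is *implementable* if some payments make it $0$-IC. It is *nearly implementable* if, for every $\varepsilon>0$, some payments make it $\varepsilon$-IC.

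In the transparent pattern, $0$-IC makes truth-telling optimal after almost every truthful history, whatever the others have just measured. This is the periodic ex post requirement of [3] along truthful histories. It takes the place of the stagewise dominance for rational agents in [1]. We do not claim dominance against arbitrary behavior.

We first pass to innovations. Write $x=x^o+x^u$ and $y=y^o+y^u$. Here $x^o,y^o$ are the trajectories under zero control, and $x^u,y^u$ are the noiseless responses to $u$ from the zero state. Symbols without a time argument denote stacked trajectories. Assume that $y^o$ has nonsingular covariance. Then $y^o=Le$, where $L$ is invertible and block lower triangular, and $e\sim\mathcal N(0,I)$.

With $\hat y_0=y_0$, the ISO can causally compute the *reported innovations*
$$z=L^{-1}(\hat y-y^u).$$
Every mechanism can be expressed in terms of $z$. A *linear law* is $u=Kz$ with $K$ block lower triangular. The optimal LQG law is of this form.

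Let $h_i(t)=\nabla_xF_{i,t}(x^u(t),u(t))$. Then
$$F_{i,t}(x(t),u(t))=F_{i,t}(x^o(t),0)+x^o(t)^\top h_i(t)+F_{i,t}(x^u(t),u(t)).$$
Under any strategies, $h_i(t)$ depends only on $e(0),\dots,e(t)$ and independent randomization. In the expectation of the middle term, we may therefore replace $x^o(t)$ by $\hat x(t)=\mathbb E[x^o(t)\mid e(0),\dots,e(t)]$. Up to a constant, the expected net utility of agent $i$ is
$$\mathbb E\big[e^\top M_iu+q_i(u)-p_i\big],\tag{1}$$
where the matrix $M_i$ and the quadratic form $q_i$ are defined by
$$e^\top M_iu=\sum_t\hat x(t)^\top h_i(t),\qquad q_i(u)=\sum_tF_{i,t}(x^u(t),u(t)).$$

Now fix a linear law and an agent $i$, and put $J=M_iK$. Under truth-telling, the information of agent $i$ at time $t$ consists of the variables $a^\top e$ with $a$ in a subspace $\mathcal I_t\subseteq\mathbb R^{mT}$. Vectors in $\mathcal I_t$ vanish after time $t$. Lying does not change this information, since the agent can subtract the effects of its earlier lies. Define
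$$\mathcal D=\{b:(Lb)_j=0\text{ for all }j\ne i\},\qquad \mathcal D_t=\{b\in\mathcal D:b(s)=0\text{ for }s<t\},$$
where $j$ ranges over the other agents and the ISO. The lies available to agent $i$ are exactly
$$z=e+\delta,\qquad \delta=\sum_t\delta^t,$$
where $\delta^t\in\mathcal D_t$ is chosen using the information at time $t$.

**Lemma 1.** *Some payment makes truth-telling optimal for agent $i$ if and only if there is a symmetric matrix $\Phi$ such that*
$$a^\top\Phi b=a^\top Jb\quad\text{for all }t<T,\ a\in\mathcal I_t,\ b\in\mathcal D_t,\tag{2}$$
$$b^\top\Phi b\ge0\quad\text{for all }b\in\mathcal D.\tag{3}$$
*In that case $p_i=q_i(u)+\frac12z^\top\Phi z$ is such a payment.*

*Proof.* Under this payment, (1) shows that the gain from a lie is
$$\mathbb E[e^\top(J-\Phi)\delta]-\tfrac12\mathbb E[\delta^\top\Phi\delta].\tag{4}$$
By (2), $(J-\Phi)\delta^t$ is orthogonal to $\mathcal I_t$. The projection of $e$ on $\mathcal I_t^\perp$ is centered and independent of $\delta^t$. Hence the first term vanishes, and (3) makes the gain nonpositive.

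Conversely, suppose that $p_i$ makes truth-telling optimal. Average it over the seed, and set
$$f(z)=p_i(z)-q_i(Kz),\qquad \Phi=\mathbb E[f(e)(ee^\top-I)].$$
We use two families of lies, indexed by a small real number $s$. In each, $z$ is Gaussian. Its likelihood ratio with respect to $e$, and the first two derivatives of this ratio in $s$, are bounded by $C\exp(c|e|^2)$, where $c$ can be made arbitrarily small. Hölder's inequality therefore permits differentiation of $\mathbb Ef(z)$ under the expectation.

First take $\delta=s\,b\,a^\top e$, with $a\in\mathcal I_t$ and $b\in\mathcal D_t$. The covariance of $z$ is $I+s(ab^\top+ba^\top)+O(s^2)$, so the likelihood ratio has derivative $a^\top(ee^\top-I)b$ at zero. The gain thus has derivative $a^\top Jb-a^\top\Phi b$, which must vanish.

Next take $\delta=sb$, with $b\in\mathcal D$. Now $\mathbb E[e^\top J\delta]=0$, and the likelihood ratio has second derivative $(b^\top e)^2-|b|^2$ at zero. The gain has second derivative $-b^\top\Phi b$, which must be nonpositive. ∎

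To eliminate the unknown $\Phi$, we choose a suitable basis. Put $\mathcal I_T=\mathbb R^{mT}$. For nonzero $b\in\mathcal D$, define
$$\sigma(b)=\max\{t:b\in\mathcal D_t\},\qquad \tau(b)=\min\{t:b\in\mathcal I_t\}.$$
A lie in the direction $b$ must begin by time $\sigma(b)$, and the agent learns $b^\top e$ at time $\tau(b)$. Since vectors in $\mathcal I_t$ vanish after time $t$, we have $\sigma(b)\le\tau(b)$.

**Lemma 2.** *There is a basis of $\mathcal D$ such that every $\mathcal D_t$ and every $\mathcal D\cap\mathcal I_t$ is spanned by a subset of it.*

*Proof.* Choose a basis minimizing $\sum_b(\tau(b)-\sigma(b))$. Suppose that the expansion of some element of $\mathcal D_t$ uses basis vectors with $\sigma<t$. The sum $c$ of those terms is a nonzero element of $\mathcal D_t$. Among those basis vectors, replace one with the largest $\tau$ by $c$. This raises $\sigma$ without raising $\tau$, contradicting minimality. For $\mathcal D\cap\mathcal I_t$, argue in the same way with the terms having $\tau>t$, replacing one with the smallest $\sigma$. ∎

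**Definition 2.** The space of *private innovations* at time $t$ is $\mathcal P_t=\mathcal I_t\cap\mathcal D_t$.

Since $\operatorname{Cov}(y^o,b^\top e)=Lb$, we have $b\in\mathcal P_t$ exactly when $b^\top e$ is known to agent $i$ at time $t$, is independent of all earlier measurements, and is independent of $y_j^o$ at all times for every $j\ne i$.

The space $\mathcal P_t$ is spanned by the basis vectors with $\sigma=\tau=t$. We may take these to be the orthonormal columns of a matrix $V_t$. They are supported at time $t$, so $V=[V_0,\dots,V_{T-1}]$ also has orthonormal columns. Define the block matrix $\Psi$ by
$$\Psi_{st}=V_s^\top JV_t\quad(s\le t),\qquad \Psi_{st}=\Psi_{ts}^\top\quad(s>t).\tag{5}$$
For $s\le t$, the block $\Psi_{st}$ measures how a true private innovation at time $s$ changes the value of a reported one at time $t$.

**Theorem 1.** *For any information pattern, a linear law is implementable if and only if the following hold for every agent.*

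1. *Reciprocity: each $\Psi_{tt}$ is symmetric.*
2. *Passivity: $\Psi\succeq0$.*
3. *Range condition: for each basis vector $b$ with $\sigma(b)<\tau(b)$, the range of $\Psi$ contains a vector $c$ whose blocks satisfy*
$$c_t=V_t^\top Jb\quad(t\le\sigma(b)),\qquad c_t=V_t^\top J^\top b\quad(t\ge\tau(b)).$$

*The range condition is automatic if $\Psi\succ0$, or if the agent has no private innovations.*

*Proof.* Let $(b_k)$ be the basis, and let $\phi$ be the restriction of the form $\Phi$ to $\mathcal D\times\mathcal D$. Condition (2) requires
$$\phi(b_k,b_l)=b_k^\top Jb_l\quad\text{whenever }\tau(b_k)\le\sigma(b_l).\tag{6}$$

Conversely, every symmetric form $\phi$ satisfying (6) extends to a symmetric $\Phi$ satisfying (2). Indeed, by Lemma 2, the functional $\phi(\cdot,b_l)$ on $\mathcal D$ and the functional $a\mapsto a^\top Jb_l$ on $\mathcal I_{\sigma(b_l)}$ agree on the intersection of their domains. They have a common extension $a\mapsto a^\top f_l$. Set $\Phi b_l=f_l$. Since $b_k^\top f_l=b_l^\top f_k$, this map extends from $\mathcal D$ to a symmetric matrix. Condition (2) follows because $\mathcal D_t$ is spanned by the $b_l$ with $\sigma(b_l)\ge t$.

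By Lemma 1, it remains to decide when the entries (6) have a symmetric positive semidefinite completion. Both $(k,l)$ and $(l,k)$ occur in (6) only if
$$\tau(b_k)\le\sigma(b_l)\le\tau(b_l)\le\sigma(b_k)\le\tau(b_k),$$
that is, only if both vectors lie in the same $\mathcal P_t$. Hence symmetry is consistent with (6) exactly when reciprocity holds. Taking $k=l$ shows that the diagonal entry of every nonprivate basis vector is free.

With the private vectors listed first, a symmetric completion has the form
$$\begin{bmatrix}\Psi&Y\\Y^\top&Z\end{bmatrix}.$$
The prescribed entries of $Y$ are those in the range condition. This matrix is positive semidefinite if and only if $\Psi\succeq0$, the columns of $Y$ lie in the range of $\Psi$, and $Z\succeq Y^\top\Psi^\dagger Y$. The last inequality can always be met by increasing the free diagonal of $Z$. ∎

We next exhibit the lie that succeeds when reciprocity or passivity fails. Let $\theta=V^\top e$. Let $U$ be a *causal contraction*, meaning a block lower triangular matrix with $\|U\|\le1$. The agent draws an independent standard Gaussian vector $\nu$ at the outset, and reports
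$$z=e+V(\theta'-\theta),\qquad \theta'=U\theta+(I-UU^\top)^{1/2}\nu.\tag{7}$$
This lie is causal, and $z$ has the same distribution as $e$. The expectations of $q_i$ and $p_i$ are therefore unchanged, whatever the payment rule. Since $\mathbb E[\theta\mid z]=U^\top\theta'$, the gain is
$$\mathbb E[(e-z)^\top Jz]=\operatorname{tr}[(U-I)V^\top JV]=\operatorname{tr}[(U-I)\Psi].\tag{8}$$
The last equality holds because $U-I$ is block lower triangular.

**Lemma 3.** *If $\operatorname{tr}[(U-I)\Psi]\le0$ for every causal contraction $U$, then $\Psi$ is symmetric and positive semidefinite.*

*Proof.* Let $\Delta$ be block lower triangular with $\Delta+\Delta^\top\preceq0$. Then $\exp(s\Delta)$ is a causal contraction for $s\ge0$, so $\operatorname{tr}(\Delta\Psi)\le0$.

The matrix $\Delta=\Psi^\top-\Psi$ is block diagonal and skew-symmetric. For this choice, $\operatorname{tr}(\Delta\Psi)=\frac12\|\Psi-\Psi^\top\|_F^2$, so $\Psi$ is symmetric. Given a vector $c$, next choose $\Delta$ with $\Delta+\Delta^\top=-cc^\top$. This gives $c^\top\Psi c\ge0$. ∎

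**Theorem 2.** *For any information pattern, a linear law is nearly implementable if and only if reciprocity and passivity hold for every agent. Otherwise, some agent has a single lie that gains the same positive amount under every payment rule.*

*Proof.* Necessity and the last assertion follow from (8) and Lemma 3.

For sufficiency, let $\alpha>0$. Replacing $J$ by $J+\alpha VV^\top$ replaces $\Psi$ by $\Psi+\alpha I\succ0$. The proof of Theorem 1 supplies a matrix $\Phi$ satisfying (2) and (3) for the modified $J$. Charge $q_i(u)+\frac12z^\top(\Phi+\alpha VV^\top)z$. As in (4), the gain from any lie is at most
$$\mathbb E\big[-2\alpha\,\theta^\top V^\top\delta-\tfrac\alpha2|V^\top\delta|^2\big]\le2\alpha\,\mathbb E|\theta|^2\le2\alpha mT.$$
Since $\alpha$ is arbitrary, the law is nearly implementable. ∎

The criterion explains why VCG works in the setting of [1]. Suppose that each agent measures and values only its own independent subsystem. Then $a^\top M_j=0$ for $a\in\mathcal D$ and $j\ne i$. Write $\sum_jq_j(u)=-\frac12u^\top Qu$, with $Q\succ0$. Take $a\in\mathcal D\cap\mathcal I_t$ and $b\in\mathcal D_t$. Optimality of the LQG law against the causal perturbation $Kb\,a^\top e$ gives
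$$a^\top Jb=(Ka)^\top Q(Kb).$$
Thus $K^\top QK$ is a positive semidefinite completion of (6), even with partial observations.

When $N\ge3$, the payments in Theorems 1 and 2 can also be balanced exactly, by the device of Groves and Loeb [21]. Their sum is a quadratic polynomial in $\hat y-y^u$. Each monomial involves at most two agents and can be refunded to a third, who cannot influence it.

## IV. The Time-Invariant Problem

Now let the horizon be infinite and the information pattern transparent. The plant and the utilities are time invariant, and $A$ has spectral radius less than one. We assume that the Kalman filter is in steady state from the outset:
$$\hat x(t)=A\hat x(t-1)+\Lambda e(t),\qquad y^o(t)=CA\hat x(t-1)+We(t),$$
with $\hat x(-1)=0$ and $W$ invertible.

For a discount factor $\beta\in(0,1)$, the payoff of agent $i$ is
$$(1-\beta)\,\mathbb E\sum_t\beta^t\big[F_i(x(t),u(t))-p_i(t)\big].$$
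For processes, write $\langle f,g\rangle=(1-\beta)\mathbb E\sum_t\beta^tf(t)^\top g(t)$, and let $\|f\|$ be the associated norm. Mechanisms and lies must have $\|u\|$, $\|\delta\|$ and $\mathbb E\sum_t\beta^t|p_i(t)|$ finite. Definition 1 is otherwise unchanged.

The ISO runs the filter on the bids, obtaining $\bar x(t)=A\bar x(t-1)+\Lambda z(t)$. A lie creates an error $\eta=\bar x-\hat x$, which satisfies
$$\eta(t)=A\eta(t-1)+\Lambda\delta(t).$$

Fix agent $i$, and let the subscript $-i$ select the rows of all other sensors, including those of the ISO. Put
$$\mathcal O=\begin{bmatrix}C_{-i}A\\ \vdots\\ C_{-i}A^n\end{bmatrix},\qquad \mathcal P=\ker W_{-i}\cap\ker(\mathcal O\Lambda).$$
By the Cayley-Hamilton theorem, the private innovations at time $t$ are the variables $b^\top e(t)$ with $b\in\mathcal P$. From now on, the columns of $V$ are an orthonormal basis of $\mathcal P$.

A *stationary linear law* is $u(t)=\sum_{k=0}^tK_kz(t-k)$ with $K=(K_k)\in\ell^2$. It gives $h_i(t)=\sum_{k=0}^tH_kz(t-k)$, where $(H_k)$ depends linearly on $K$. Define
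$$\Theta=\Theta_i^\beta(K)=\sum_{k\ge0}\beta^k(A^\top)^kH_k.\tag{9}$$
Given the information at time $t$, the expectation of $\hat x(t+k)$ is $A^k\hat x(t)$. Consequently, under any lie,
$$\langle\hat x,h_i\rangle=\langle\hat x,\Theta z\rangle.\tag{10}$$
The control law thus enters the incentive problem only through the matrix $\Theta$. Define
$$G_i(\zeta)=V^\top\Theta^\top(I+\zeta A)(I-\zeta A)^{-1}\Lambda V.\tag{11}$$
With $\zeta$ denoting the unit delay, this is the transfer function from a private lie to $V^\top\Theta^\top(\eta(t)+A\eta(t-1))$.

We will need the analogue of (8) for an arbitrary mechanism. Let
$$K^{(t)}_k=\mathbb E[u(t+k)e(t)^\top],\qquad \Theta^{(t)}=\Theta_i^\beta(K^{(t)}),$$
with expectations taken under truth-telling. Suppose that the agent applies (7) independently on disjoint windows of bounded length, and sets $z(t)=e(t)$ elsewhere. Let $U$ be the resulting infinite matrix. Since $z$ has the distribution of $e$, the gain is $\langle\hat x-\bar x,h_i\rangle$. Moreover,
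$$\mathbb E[e(s)-z(s)\mid z]=V\sum_{t\ge s}\big((U-I)_{ts}\big)^\top V^\top z(t),$$
and $z(t)$ is uncorrelated with the values of $h_i$ before time $t$. Expanding $\hat x-\bar x$ therefore gives the gain
$$(1-\beta)\sum_{s\le t}\beta^t\operatorname{tr}\big[(U-I)_{ts}V^\top\Lambda^\top(A^\top)^{t-s}\Theta^{(t)}V\big].\tag{12}$$

**Theorem 3.** *Under the assumptions of this section, a stationary linear law is nearly implementable if and only if, for every agent,*
$$G_i(0)=G_i(0)^\top,\qquad G_i(\zeta)+G_i(\zeta)^*\succeq0\quad\text{for }|\zeta|=\sqrt\beta.\tag{13}$$
*It is implementable if, in addition, for each agent either the inequality is strict on the whole circle, or $y_i^o$ is independent of $y_{-i}^o$. In the strict case, which includes $\mathcal P=\{0\}$, the payments below make truth-telling that agent's unique best response.*

*Proof.* Put $\gamma_k=V^\top\Lambda^\top(A^\top)^k\Theta V$, so that
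$$G_i(\zeta)^\top=\gamma_0+2\sum_{k\ge1}\gamma_k\zeta^k.$$
Let $\Psi_{st}=\beta^t\gamma_{t-s}$ for $s\le t$, and complete $\Psi$ as in (5). Scaling block row and column $t$ by $\beta^{-t/2}$ makes $\Psi$ block Toeplitz. When $\gamma_0$ is symmetric, its symbol is the transpose of $\frac12(G_i+G_i^*)$ on $|\zeta|=\sqrt\beta$. By Parseval's identity, (13) holds exactly when all finite sections of $\Psi$ are symmetric and positive semidefinite. Since $\Theta^{(t)}=\Theta$, necessity follows from (12) with a single window and Lemma 3.

For sufficiency, we construct the payments. Since $\gamma_0$ is symmetric, the matrix
$$\Phi=\Lambda^\top\Theta VV^\top+VV^\top\Theta^\top\Lambda-V\gamma_0V^\top$$
is symmetric and agrees with $\Lambda^\top\Theta$ on $\mathcal P$. By the definition of $\mathcal P$, there are matrices $R_0$ and $R$ with
$$\Lambda^\top\Theta-\Phi=R_0W_{-i}+R\,\mathcal O\Lambda.\tag{14}$$
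Let $\xi(t)$ be the error in the ISO's forecast of the other sensors over the next $n$ steps:
$$\xi(t)=\big[(\hat y-y^u)_{-i}(t+k)\big]_{k=1}^n-\mathcal O\bar x(t).$$
For constants $\lambda,\alpha\ge0$, charge
$$\begin{aligned}p_i(t)={}&F_i(x^u(t),u(t))+(A\bar x(t-1))^\top\Theta z(t)+\tfrac12z(t)^\top\Phi z(t)\\&-z(t)^\top R\,\xi(t)+\lambda|\xi(t)|^2+\tfrac\alpha2|z(t)|^2.\end{aligned}\tag{15}$$
The terms involving $\xi(t)$ are settled at time $t+n$, multiplied by $\beta^{-n}$.

Consider any lie by agent $i$, and put $\omega=\mathcal O\eta$. Then $\xi(t)=\xi^o(t)-\omega(t)$, where $\xi^o(t)$ is linear in $e(t+1),\dots,e(t+n)$. The truthfulness of the other bids and the recursion for $\eta$ give
$$W_{-i}\delta(t)=-C_{-i}A\eta(t-1),\qquad \mathcal O\Lambda\delta(t)=\omega(t)-\mathcal OA\eta(t-1).\tag{16}$$
As $e(t)$ is independent of $\eta(t-1)$, equations (14) and (16) imply
$$\langle e,(\Lambda^\top\Theta-\Phi)\delta\rangle=\langle e,R\omega\rangle.$$

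Now combine (10) and (15), using
$$\hat x(t)-A\bar x(t-1)=\Lambda e(t)-A\eta(t-1).$$
The gain contains the difference $\langle e,(\Lambda^\top\Theta-\Phi)\delta\rangle-\langle e,R\omega\rangle$, which we have just shown to be zero. What remains is exactly
$$-\mathcal B(\delta)-\langle\delta,R\omega\rangle-\lambda\|\omega\|^2-\alpha\langle e,\delta\rangle-\tfrac\alpha2\|\delta\|^2,\tag{17}$$
where
$$\mathcal B(\delta)=\langle A\eta(\cdot-1),\Theta\delta\rangle+\tfrac12\langle\delta,\Phi\delta\rangle$$
is a bounded quadratic form.

Choose $\mu\ge0$ such that $G_i+G_i^*\succeq2\mu I$ on the circle. On $\mathcal P$-valued processes, $\mathcal B$ is $(1-\beta)/2$ times the expected quadratic form of $\Psi$. Hence $\mathcal B(\delta)\ge\frac\mu2\|\delta\|^2$ for such processes.

For a general lie, let $\delta_\perp(t)$ be the component of $\delta(t)$ orthogonal to $\mathcal P$. The rows of $C_{-i}A$ and $\mathcal OA$ are combinations of the rows of $\mathcal O$. Thus (16) gives
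$$|\delta_\perp(t)|\le c\big(|\omega(t)|+|\omega(t-1)|\big)$$
for a constant $c$, and so $\|\delta_\perp\|\le2c\|\omega\|$. Apply the preceding lower bound to $\delta-\delta_\perp$ and use the boundedness of $\mathcal B$. For a constant $c'$, we obtain
$$\mathcal B(\delta)+\langle\delta,R\omega\rangle\ge\tfrac\mu2\|\delta\|^2-c'\|\delta\|\,\|\omega\|.$$
If $\mu+\alpha>0$, take $\lambda=c'^2/(\mu+\alpha)$. Since $\|e\|=\sqrt m$, the gain (17) is at most
$$\alpha\sqrt m\,\|\delta\|-\tfrac{\mu+\alpha}4\|\delta\|^2.\tag{18}$$
For $\mu=0$, this is at most $\alpha m$, which proves near implementability. In the strict case, take $\mu>0$ and $\alpha=0$. Every nonzero lie then causes a loss.

Finally, if $y_i^o$ is independent of $y_{-i}^o$, the forecast of $y_{-i}^o$ does not use the bids of agent $i$. Then $\omega=0$ and $\delta_\perp=0$. With $\alpha=0$, the gain is $-\mathcal B(\delta)\le0$. ∎

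Two extreme cases clarify the test. First, suppose that $\Lambda V$ is square and invertible, so that private innovations move the estimate in every direction. Write $\Theta V=X\Lambda V$. The first part of (13) says that $X$ is symmetric. With $Y=(I-\zeta A)^{-1}\Lambda V$, we then have
$$G_i+G_i^*=2Y^*(X-\beta A^\top XA)Y.$$
The static monotonicity condition $X\succeq0$ is therefore replaced by the Lyapunov inequality $X\succeq\beta A^\top XA$.

Second, suppose that $A$ is invertible and the plant is observable without the sensors of agent $i$. Then $\mathcal O$ has a left inverse $\mathcal O^\dagger$, and $G_i=0$. In this case, every control law, linear or not, can be made truthful for agent $i$. The charge
$$F_i(x^u(t),u(t))+h_i(t)^\top\big(\bar x(t)+\mathcal O^\dagger\xi(t)\big)$$
makes its expected payoff independent of its strategy, because $\bar x(t)+\mathcal O^\dagger\xi(t)$ has conditional mean $\hat x(t)$. In general, $\Lambda\mathcal P\subseteq\ker\mathcal O$, so only modes hidden from the other sensors enter (13).

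## V. The Optimal Mechanism for Patient Agents

When the optimal LQG law fails the test, the ISO might turn to a nonlinear, randomized or time-varying mechanism. We now determine what all such mechanisms can achieve as $\beta\to1$.

Keep the assumptions of Section IV, and let $F=\sum_iF_i$. Assume that, for some $c_0>0$,
$$F(x,u)\le-c_0|u|^2\tag{19}$$
for all $u$ and all $x$ in the reachable subspace of $(A,B)$. The utilities in [1] satisfy this condition. Define the *surplus* of a mechanism as its welfare $(1-\beta)\mathbb E\sum_t\beta^tF(x(t),u(t))$ minus the welfare under zero control. A stationary linear law has surplus
$$S_\beta(K)=\sum_i\operatorname{tr}\big(\Lambda^\top\Theta_i^\beta(K)\big)+\sum_k\beta^kF(X_k,K_k),\tag{20}$$
where $X_0=0$, $X_{k+1}=AX_k+BK_k$, and $F$ is summed over corresponding columns.

Formulas (9), (11) and (20) also make sense at $\beta=1$. Let $\mathcal K$ be the set of $K\in\ell^2$ that satisfy (13) at $\beta=1$ for every agent. This is a closed convex cone. The functional $S_1$ is continuous and, by (19), strongly concave. It therefore has a unique maximizer $K^\circ$ on $\mathcal K$.

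**Theorem 4.** *Under the assumptions of Section IV and (19):*

1. *If $\beta_j\to1$ and $\varepsilon_j\to0$, the surpluses of any $\varepsilon_j$-IC mechanisms with discount factors $\beta_j$ have limit superior at most $S_1(K^\circ)$.*
2. *For every $\varepsilon>0$ and all $\beta$ sufficiently close to one, payments of the form (15) make $K^\circ$ an $\varepsilon$-IC mechanism with surplus at least $S_1(K^\circ)-\varepsilon$.*

*Proof.* For the first part, we suppress the index $j$. The letter $c$ denotes constants independent of $\beta$. Stability of $A$ and (19) bound the surplus by $c\|u\|-c_0\|u\|^2$. Since $S_1(K^\circ)\ge0$, it suffices to consider a subsequence along which the surpluses are nonnegative and converge to their limit superior. Along it, $\|u\|\le c$.

Write $|K|_\beta^2=\sum_k\beta^k\|K_k\|_F^2$, and average the responses defined before (12):
$$\bar K=(1-\beta)\sum_t\beta^tK^{(t)}.$$
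Jensen's and Bessel's inequalities give
$$|\bar K|_\beta^2\le(1-\beta)\sum_t\beta^t|K^{(t)}|_\beta^2\le\|u\|^2\le c.\tag{21}$$
The term $\sum_i\langle\hat x,h_i\rangle$ in the surplus depends only on the projection of $u$ onto linear functions of $e$. By (19), the orthogonal remainder contributes a nonpositive amount to the quadratic term. Together with concavity, this gives
$$\text{surplus}\le(1-\beta)\sum_t\beta^tS_\beta(K^{(t)})\le S_\beta(\bar K).$$

By (21), along a further subsequence, $\bar K$ converges coefficientwise to some $K^\infty\in\ell^2$. In (9), we have $\beta^{k/2}\|H_k\|\le c|K|_\beta$, and $\sum_k\|A^k\|$ is finite. Dominated convergence yields
$$\Theta_i^\beta(\bar K)\to\Theta_i^1(K^\infty).$$
Fatou's lemma, applied to the nonpositive terms $\beta^kF(X_k,K_k)$ in (20), gives $\limsup S_\beta(\bar K)\le S_1(K^\infty)$.

It remains to show that $K^\infty\in\mathcal K$. Fix an agent, a length $\ell$, and a causal contraction $U$ with $\ell$ time blocks. For each offset $0,\dots,\ell-1$, let the agent apply $U$ on consecutive windows beginning at that offset. Each of these lies gains at most $\varepsilon$. Adding their gains (12), we obtain
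$$\sum_{0\le s\le t<\ell}\operatorname{tr}\Big[(U-I)_{ts}V^\top\Lambda^\top(A^\top)^{t-s}\Big((1-\beta)\sum_{k\ge t}\beta^k\Theta^{(k)}\Big)V\Big]\le\ell\varepsilon.$$
We have $\|\Theta^{(k)}\|\le c|K^{(k)}|_\beta$. By (21) and the Cauchy-Schwarz inequality, the inner average differs from $\Theta_i^\beta(\bar K)$ by at most $c\sqrt{\ell(1-\beta)}$.

In the limit, therefore, $\operatorname{tr}[(U-I)\Psi]\le0$, where $\Psi$ is the section of length $\ell$ associated with $K^\infty$ at $\beta=1$. By Lemma 3, every such section is symmetric and positive semidefinite. As in the proof of Theorem 3, this means that $K^\infty\in\mathcal K$.

For the second part, build (15) from $\Theta_i^1(K^\circ)$, with $\alpha>0$. The corresponding $G_i$ is analytic on the closed unit disc. By the minimum principle, $G_i+G_i^*\succeq0$ on $|\zeta|=\sqrt\beta$ as well. The derivation of (18) therefore applies with $\mu=0$, except that the gain has the additional term
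$$\big\langle\hat x,\big(\Theta_i^\beta(K^\circ)-\Theta_i^1(K^\circ)\big)\delta\big\rangle.$$
For $\beta$ close to one, this term is at most $\alpha\|\delta\|$. The total gain is then at most $\alpha(\sqrt m+1)^2$. Choose $\alpha$ small, and note that $S_\beta(K^\circ)\to S_1(K^\circ)$. ∎

Finding $K^\circ$ is a finite-dimensional problem. Let $K^*$ be the unconstrained maximizer of $S_1$, which is the usual LQG law. The quadratic part of $-S_1$ defines a Hilbert norm, and $K^\circ$ is the projection of $K^*$ onto $\mathcal K$ in this norm. Thus *the limiting welfare loss per period is the squared distance from the LQG law to the cone $\mathcal K$ of reciprocal, passive laws*.

Membership in $\mathcal K$ depends only on the matrices $\Theta V$ of the agents, which have at most $nm$ entries altogether. Hence $K^\circ-K^*$ lies in the span of the Riesz representers of these entries. The Kalman-Yakubovich-Popov lemma [19], applied on the reachable subspace of $(A,\Lambda V)$, says that the inequality in (13) at $\beta=1$ holds exactly when some symmetric $P$ satisfies
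$$(A\eta+\Lambda Vc)^\top P(A\eta+\Lambda Vc)-\eta^\top P\eta\le(2A\eta+\Lambda Vc)^\top\Theta Vc$$
for all $c$ and all $\eta$ in that subspace. This is a linear matrix inequality in $(P,\Theta V)$.

**Example.** Let $e(t)$ be scalar white noise of unit variance representing wind, with $e(-1)=0$. Only agent 1 measures it. Agent 1 has excess power $e(t)+e(t-1)$, and agent 2, downwind, has excess power $e(t-1)$. The ISO transfers $u(t)$ from agent 1 to agent 2, and the utilities are
$$F_1=-\tfrac12\big(u(t)-e(t)-e(t-1)\big)^2,\qquad F_2=-\tfrac12\big(u(t)+e(t-1)\big)^2.$$
Taking the state to be $(e(t),e(t-1))$, we find
$$S_\beta(K)=K_0-\sum_k\beta^kK_k^2,\qquad G_1(\zeta)=K_0+\beta K_1+2K_0\zeta.$$

The efficient law is $u(t)=e(t)/2$, with surplus $1/4$. It is increasing in the bid, so it passes the static monotonicity test. Yet $G_1(\zeta)=\frac12+\zeta$, and Theorem 3 shows that it is implementable if and only if $\beta\le1/4$.

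At $\beta=1$, the constraint is $K_0+K_1\ge2|K_0|$. The best law satisfying it is $u(t)=(e(t)+e(t-1))/4$, with surplus $1/8$. By Theorem 4, in the patient limit no incentive compatible mechanism recovers more than half of the efficient surplus.

## VI. Concluding Remarks

For LQG systems with known parameters, a linear law is nearly implementable exactly when it is reciprocal and passive on each agent's private innovations. Over a finite horizon, an additional range condition decides exact implementability. In the stable, transparent, time-invariant setting, the same two constraints determine the best limiting welfare for patient agents.

Several questions remain. We have not characterized exact implementability over an infinite horizon when (13) is not strict and the measurements are dependent, and our infinite-horizon results exclude unstable plants. The side bets in (15) may have large variance when the other sensors are weak, so risk aversion and participation constraints could change the answer. It would also be useful to have a version of the criterion for an ISO that must elicit the system parameters.
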